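# Trading Memory for Accuracy: Worst-Case Limits of Likelihood Ratio Rules for Early Classification of Dependent Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a binary sequential classifier loses, under arbitrary dependence and a finite horizon, when its stopping rule reads only the likelihood ratio. Take any classifier whose false positive and false negative rates sum to $\varepsilon$. Ask for a possibly randomized likelihood ratio rule that costs no more in either class and inflates both error rates by at most a common factor. For rules with a clock and $m$ memory states, we express the best worst-case guarantee exactly as a variational problem over phase-type distributions. The guaranteed error sum is within a factor of two of $(m+1)\varepsilon^{m/(m+1)}-m\varepsilon$, and an explicit counter achieves this expression up to arbitrarily small slack. With unlimited memory the guarantee is exactly $\varepsilon\log(e/\varepsilon)$. Wald's test, and all tests with closing boundaries, guarantee no more than a coin toss. The lower bounds use stationary series, long horizons and a reference classifier with perfect specificity. If only the sum of the errors is constrained, closing boundaries instead attain the sharp order $\varepsilon^{1/2}$, and arbitrary boundaries the sharp order $\varepsilon^{2/3}$.

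## 1 Introduction

Early classification of time series (ECTS) requires deciding both which label to give and when to give it. In medical monitoring, missed cases, false alarms and prolonged follow-up have different consequences, so sensitivity, specificity and cost need separate guarantees.

For i.i.d. observations and an unlimited horizon, the sequential probability ratio test (SPRT) minimizes the expected sample size under both hypotheses at its error rates (Wald and Wolfowitz, 1948). Qiu et al. (2024, 2026) treat dependent series with a finite horizon. Their Pareto optimal classifier needs the class probability and also a recursively defined continuation value that depends on the whole history. In their 2024 experiments it beat a tuned SPRT on simulated series, but not clearly on real data. Many other ECTS methods feed class probabilities to a simple trigger, such as a time-dependent threshold (Mori et al., 2018) or a count of repeated confirmations (Schäfer and Leser, 2020). How far from the Pareto front can such rules be, and what must a trigger remember to come close?

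Classical results for dependent data answer other questions. Irle (1984) shows that an SPRT without overshoot is optimal for convex functions of the terminal likelihood ratio. Lai (1981) and Tartakovsky (2024) prove first-order asymptotic optimality under strengthened laws of large numbers. The closest earlier work is Ma and Tzamos (2023). They extend the randomized ski rental strategy of Karlin et al. (1994) to the stopping of a supermartingale, which gives a factor $e/(e-1)$ for one weighted sum of risk and cost. Our upper bounds build on their running sum of cost-to-risk ratios.

In this study we determine the worst-case loss for every amount of memory, with the two error rates and the two expected costs controlled separately. At equal cost, $m$ states retain exactly the fraction $m/(m+1)$ of the error exponent in the worst case. The main step is the lower bound. We construct one stationary series on which every $m$-state trigger, however it uses its clock, does essentially no better than a time-homogeneous Markov chain with $m$ states. This differs from classical finite-memory testing (Hellman and Cover, 1970): here the exact likelihood ratio is supplied for free, and memory serves only to decide when to stop.

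## 2 Exact Form of the Worst-Case Error

Let $X_{1:T}$ be a covariate process with arbitrary law, and let $Y\in\{0,1\}$ be the label, with $p_y=\mathbb P(Y=y)>0$. Write $\mathbb P_y,\mathbb E_y$ for conditioning on $Y=y$. Put
$$\mu_t=\mathbb E[Y\mid X_{1:t}],\qquad L_t=\frac{p_0\,\mu_t}{p_1(1-\mu_t)}\in[0,\infty].$$
The accumulated costs are $0=C_1<\dots<C_T$, the first observation being sunk, and $\Delta_t=C_{t+1}-C_t$.

A *test* is a stopping time $\tau\in\{1,\dots,T\}$ together with a label $\varphi$ determined at time $\tau$. It may use a random seed independent of $(X,Y)$. Its *characteristics* are
$$\alpha=\mathbb P_0(\varphi=1),\quad \delta=\mathbb P_1(\varphi=0),\quad \gamma_0=\mathbb E_0[C_\tau],\quad \gamma_1=\mathbb E_1[C_\tau].$$
Thus the sensitivity is $1-\delta$ and the overall cost is $p_0\gamma_0+p_1\gamma_1$.

We consider the following classes, each described for a fixed value of the seed. Their members may be designed with full knowledge of the law.

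- $\mathcal M_\infty$: the decision to stop at $t$ is a function of $L_{1:t}$.
- $\mathcal M_m$: a state in $\{1,\dots,m\}$ is updated by arbitrary maps $s_t=\Phi_t(s_{t-1},L_t)$, which may also return "stop". The class $\mathcal M_1$ contains all SPRTs with time-varying boundaries.
- $\mathcal C$ (*closing boundaries*): at $t<T$ the test stops with label 0 on an initial segment of $[0,\infty]$, and with label 1 on a disjoint final segment. Both segments are nondecreasing in $t$.
- $\mathcal W$ (*Wald's test truncated at $T$*): as in $\mathcal C$, with segments that do not depend on $t$.

A family of tests *reaches* a vector $v$ if, for every $\eta>0$, one of its members has characteristics at most $v+\eta$ in every coordinate. An *$\varepsilon$-instance* consists of a horizon, costs, a law, and an arbitrary reference test with $\alpha+\delta=\varepsilon\in(0,1)$. For a class $\mathcal T$ and a cost allowance $K\ge1$, define
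$$G_{\mathcal T}(\varepsilon,K)=\inf\Big\{x:\ \mathcal T\text{ reaches }\Big(\tfrac x\varepsilon\alpha,\ \tfrac x\varepsilon\delta,\ K\gamma_0,\ K\gamma_1\Big)\text{ in every $\varepsilon$-instance}\Big\}.\tag{2.1}$$
The value $\varepsilon$ would mean no loss. The value 1 is achieved by tossing a biased coin at time 1.

For positive weights $\lambda=(\lambda_0,\lambda_1,a_0,a_1)$, the price of the next observation relative to the current risk is
$$\rho_t=\frac{\Delta_t(a_0+a_1L_t)}{\min(\lambda_0,\lambda_1L_t)},\tag{2.2}$$
with $\rho_t=\infty$ if $L_t\in\{0,\infty\}$. The *counter test* with parameters $m$ and $h>0$ draws $J\in\{0,\dots,m\}$ with
$$\mathbb P(J\le j)=(1+1/h)^{j-m}.\tag{2.3}$$
At each $t<T$ it receives a Poisson$(h\rho_t)$ number of alarms, and it stops once their total is at least $J$. It labels 1 if $L_\tau>\lambda_0/\lambda_1$ and 0 if $L_\tau<\lambda_0/\lambda_1$, breaking ties with a fixed probability. This test belongs to $\mathcal M_m$. Put
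$$\Psi_m(\varepsilon)=(m+1)\varepsilon^{m/(m+1)}-m\varepsilon,\qquad \Psi_\infty(\varepsilon)=\lim_{m\to\infty}\Psi_m(\varepsilon)=\varepsilon\log(e/\varepsilon).$$

**Proposition 2.1.** *In any $\varepsilon$-instance, set $1+1/h=\varepsilon^{-1/(m+1)}$ and $\kappa=\Psi_m(\varepsilon)/\varepsilon$. As the weights and the tie probability vary, the counter tests reach $(\kappa\alpha,\kappa\delta,\gamma_0,\gamma_1)$.*

To state the converse, consider the absorption times of homogeneous continuous-time Markov chains with one absorbing state and at most $m$ other states, all transient. The chain may start absorbed. Let $\mathcal Q_m$ be the set of finite mixtures of these *phase-type* laws. Let $\mathcal Q_\infty$ be the set of all laws on $[0,\infty)$ with finite mean and no atom outside 0. For a nonnegative random variable $q$, write
$$g_q(s)=\mathbb E[\min(q,s)]+\mathbb P(q\le s).$$

**Theorem 2.1.** *Let $\varepsilon\in(0,1)$, $K\ge1$ and $m\in\{1,2,\dots,\infty\}$.*

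*i) The worst-case error is*
$$G_{\mathcal M_m}(\varepsilon,K)=\inf_{q\in\mathcal Q_m}\Big\{\varepsilon(1+\mathbb Eq)+(1-\varepsilon)\sup_{s\ge0}\big(g_q(s)-Ks\big)\Big\}.\tag{2.4}$$

*ii) At equal cost,*
$$\tfrac12\Psi_m(\varepsilon)\le G_{\mathcal M_m}(\varepsilon,1)\le\Psi_m(\varepsilon),\qquad G_{\mathcal M_\infty}(\varepsilon,1)=\varepsilon\log(e/\varepsilon).$$

*iii) $G_{\mathcal C}(\varepsilon,K)=G_{\mathcal W}(\varepsilon,K)=1$.*

*These values are unchanged if the instances are restricted to have $C_t=t-1$, $\alpha=0$, and $X$ stationary given $Y$.*

With $\theta=\log(1/\varepsilon)$ we have $\Psi_m/\varepsilon=1+(m+1)(e^{\theta/(m+1)}-1)$. This is at least $\theta^2/(2m+2)$, and it is at most $(e-1)(1+\theta)$ once $m+1\ge\theta$. Hence, as $\varepsilon\to0$, $\log_2\log(1/\varepsilon)+O(1)$ bits are necessary and sufficient to match the guarantee of unlimited memory within a constant factor.

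Most ECTS methods pool the two errors. Define $H_{\mathcal T}(\varepsilon)$ as in (2.1) with $K=1$, but require only that the two error rates *sum* to at most $x$. Then $H_{\mathcal T}(\varepsilon)\le G_{\mathcal T}(\varepsilon,1)$, and for boundary rules the answer changes.

**Theorem 2.2.** *For every $\varepsilon\in(0,1)$,*
$$H_{\mathcal W}=1,\qquad \tfrac18\varepsilon^{1/2}\le H_{\mathcal C}\le5\varepsilon^{1/2},\qquad \tfrac14\varepsilon^{2/3}\le H_{\mathcal M_1}\le7\varepsilon^{2/3},\qquad H_{\mathcal M_\infty}=\varepsilon\log(e/\varepsilon).$$
*The upper bound for $\mathcal M_1$ is achieved by SPRTs with random time-varying boundaries. The lower bounds hold with $C_t=t-1$ and $X$ stationary given $Y$.*

The proofs are in Appendices A–D.

## 3 Plug-in Estimation via a Counter

The counter test needs an adapted estimate $\hat\mu_t\in[0,1]$, but no continuation value. We treat $\hat\mu$ as fixed and $p_1$ as known. We also use the overall cost, so there are three weights $(\lambda_0,\lambda_1,a)$, positive and summing to one.

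**Algorithm 1** Plug-in counter test with floor $\zeta>0$

1. Draw $J$ from (2.3) and set $t=1$.
2. Compute $\hat R_t=\min\{\lambda_0(1-\hat\mu_t)/p_0,\ \lambda_1\hat\mu_t/p_1\}$.
3. If $t<T$, subtract from $J$ a Poisson variable with mean $ha\Delta_t/(\hat R_t+\zeta)$.
4. If $J>0$ and $t<T$, increase $t$ and return to step 2.
5. Output 1 if the first term in step 2 is smaller, and 0 if it is larger. Break ties with a fixed probability.

**Proposition 3.1.** *In the setting of Proposition 2.1, let $\gamma=p_0\gamma_0+p_1\gamma_1$ and $e_t=|\hat\mu_t-\mu_t|/\min(p_0,p_1)$. Suppose that*
$$\mathbb E\Big[e_1^2+e_T^2+\sum_{t<T}\Delta_te_t^2\Big]\le\zeta^3\le1.$$
*As the weights and the tie probability vary, the error rates and overall cost of Algorithm 1 reach $(\kappa\alpha,\kappa\delta,\gamma)+3\kappa\zeta\,(1,1,1)$.*

For $C_t=(t-1)/(T-1)$, the sum in the assumption is a time-averaged excess Brier score, up to the prevalence factor. Estimation errors therefore do not accumulate with the horizon.

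## 4 Examples

The table evaluates $\Psi_m(\varepsilon)$, the error sum guaranteed by the counter test at the cost of the reference test.

| $\varepsilon$ | $m=1$ | $m=2$ | $m=4$ | $m=16$ | $m\to\infty$ |
|---|---|---|---|---|---|
| 0.1 | 0.532 | 0.446 | 0.392 | 0.347 | 0.330 |
| 0.01 | 0.190 | 0.119 | 0.086 | 0.063 | 0.056 |
| 0.001 | 0.0622 | 0.0280 | 0.0159 | 0.0095 | 0.0079 |

The hard series share one feature. A covariate identifies a small group of subjects who would be expensive to diagnose, and the reference test gives up on them at once. The likelihood ratio does not identify this group early, so a trigger must discover it from the cost already spent.

In Theorem 2.1(i) the expensive periods occur at random places on a random time scale. The clock then says almost nothing about how many have passed, and the trigger has to count them.

## 5 Discussion

The results bound what a continuation value can add to the class probability, and show how much of the gap a small counter recovers. They also show that separating sensitivity from specificity changes which triggers are adequate.

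Several limitations remain. The lower bounds in Theorem 2.1 use very long horizons, non-ergodic series and a reference test with $\alpha=0$. They do not describe typical data or a fixed ratio $\alpha/\delta>0$. We have not determined $H_{\mathcal M_m}$ for $2\le m<\infty$. The guarantees inflate both errors, so a prescribed sensitivity is met by comparison with a stricter point of the Pareto front. Finally, the tests are randomized, and we do not analyse the tuning of their weights on a finite validation sample.

## A Proofs of the Upper Bounds

Put $z_{0,t}=(1-\mu_t)/p_0$ and $z_{1,t}=\mu_t/p_1$. These martingales are the densities of $\mathbb P_0$ and $\mathbb P_1$ with respect to $\mathbb P$. Define
$$R_t=\min(\lambda_0z_{0,t},\lambda_1z_{1,t}),\qquad c_t=\Delta_t(a_0z_{0,t}+a_1z_{1,t}),\qquad Q_t=\sum_{u\le t}\rho_u.$$
Then $\rho_t=c_t/R_t$, and $R$ is a bounded nonnegative supermartingale. Let $\sigma$ be the stopping time of the reference test, and include its seed in the filtration $(\mathcal F_t)$. We have
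$$\mathbb ER_\sigma\le\lambda_0\alpha+\lambda_1\delta,\qquad \mathbb E\sum_{t<\sigma}c_t=a_0\gamma_0+a_1\gamma_1,\qquad \mathbb ER_1\le\min(\lambda_0,\lambda_1)\le\frac{\lambda_0\alpha+\lambda_1\delta}{\varepsilon}.\tag{A.1}$$

For an independent $q\in\mathcal Q_\infty$, the *$q$-test* stops at the first $t<T$ with $Q_t\ge q$, and otherwise at $T$. It labels as the counter test does.

**Lemma A.1.** *Let $B=\sup_s(g_q(s)-Ks)$ and $A=1+\mathbb Eq-B$. The characteristics $r$ of the $q$-test satisfy*
$$\lambda\cdot r\le(A+B/\varepsilon)(\lambda_0\alpha+\lambda_1\delta)+K(a_0\gamma_0+a_1\gamma_1).$$

*Proof.* Let $F$ be the distribution function of $q$, so that $g_q(s)=F(s)+\int_0^s(1-F)$. Note that $A,B\ge0$ and $g_q(\infty)=A+B$. Put $W_0=0$, $W_t=g_q(Q_t)$ for $1\le t<T$, and $W_T=A+B$. Since
$$(1-F(Q_t))\,c_t\le R_t\int_{Q_{t-1}}^{Q_t}(1-F),$$
averaging over $q$ gives
$$\lambda\cdot r=\mathbb E\Big[R_\tau+\sum_{t<\tau}c_t\Big]\le\mathbb E\sum_{t=1}^TR_t(W_t-W_{t-1}).$$
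For any bounded adapted $W$ with $W_0=0$, summation by parts gives
$$\mathbb E\sum_tR_t(W_t-W_{t-1})=\mathbb E[W_TR_T]+\sum_{t<T}\mathbb E\big[W_t\,(R_t-\mathbb E[R_{t+1}\mid\mathcal F_t])\big],\tag{A.2}$$
which is nondecreasing in $W$. We may therefore replace $W_t$, $t\ge1$, by the larger process
$$W'_t=\min\{A+B,\ B+KQ_{t\wedge(\sigma-1)}\}+A\,\mathbb 1(t\ge\sigma).$$
This yields $\lambda\cdot r\le B\,\mathbb ER_1+K\,\mathbb E\sum_{t<\sigma}c_t+A\,\mathbb ER_\sigma$. Now apply (A.1). □

**Lemma A.2.** *Fix $q\in\mathcal Q_\infty$ and $v\ge0$. Suppose that $\lambda\cdot r\le\lambda\cdot v$ for all positive $\lambda$ in the unit simplex and all tie probabilities. Then the $q$-tests reach $v$.*

*Proof.* We use the standard fixed point argument from equilibrium theory. Let $\Lambda_n$ be the part of the simplex where all coordinates are at least $1/n$. Let $\Gamma(\lambda)$ be the segment of characteristics obtained by varying the tie probability.

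The graph of $\Gamma$ over $\Lambda_n$ is closed. Indeed, along a convergent sequence of weights, $F(Q_t)$ converges pathwise. Pass to a subsequence on which the tie probabilities converge and $\lambda_0/\lambda_1$ stays below, above or equal to its limit. The label probabilities then converge pathwise to those of the limiting weights with some fixed tie probability. Dominated convergence applies.

Kakutani's theorem, applied to $(\lambda,r)\mapsto\arg\max_{\lambda'\in\Lambda_n}\lambda'\cdot(r-v)\times\Gamma(\lambda)$, gives $\lambda$ and $r\in\Gamma(\lambda)$ with
$$\lambda'\cdot(r-v)\le\lambda\cdot(r-v)\le0\quad\text{for all }\lambda'\in\Lambda_n.$$
Taking the vertices of $\Lambda_n$ gives $(n-3)(r_i-v_i)\le\sum_jv_j$ for every $i$. Let $n\to\infty$. □

*Proof of "$\le$" in (2.4).* If $q\in\mathcal Q_m$ with $m$ finite, the $q$-test can be implemented in $\mathcal M_m$. The seed selects the chain and its initial state, and at step $t$ the chain is run for a further time $\rho_t$. For $m=\infty$ membership is immediate. Lemmas A.1 and A.2 give $G_{\mathcal M_m}(\varepsilon,K)\le\varepsilon A+B$, which is the expression minimized in (2.4). □

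*Proof of Proposition 2.1.* The counter test is the $q$-test in which $q$ is the $J$-th arrival time of a Poisson process $N$ of rate $h$. With $x=1+1/h$,
$$F(s)=\mathbb E\,x^{\min(N_s,m)-m},\qquad F'(s)=\mathbb E\big[x^{N_s-m}\mathbb 1(N_s<m)\big]\le F(s).$$
Thus $0\le g_q'\le1$, and for $K=1$ we get $B=g_q(0)=x^{-m}$. Also
$$\mathbb Eq=h^{-1}\sum_{j=0}^{m-1}(1-x^{j-m})=m/h-1+B,$$
so $A=m/h$. For $x=\varepsilon^{-1/(m+1)}$ this gives $\varepsilon A+B=\Psi_m(\varepsilon)$. Apply the two lemmas. □

*Proof of Proposition 3.1.* Keep $q,A,B$ from the last proof. Now $c_t=a\Delta_t$, and $W$ is formed from the prices $c_t/(\hat R_t+\zeta)$. Put $u_t=W_t-W_{t-1}-B\mathbb 1(t=1)$. Then $u_t\ge0$, $\sum_tu_t=A$, and $u_t\le c_t/(\hat R_t+\zeta)$ for $t<T$.

The true risk of the plug-in label is at most $\hat R_t+e_t$, and $\hat R_t\le R_t+e_t$. As in Lemma A.1, the weighted loss is at most $\mathbb E\sum_t(\hat R_t+\zeta+e_t)(W_t-W_{t-1})$. Hence it is at most
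$$B\,\mathbb ER_1+\mathbb E\sum_{t<\sigma}c_t+\mathbb E\sum_{t\ge\sigma}u_tR_t+(A+B)\zeta+2\,\mathbb E\sum_te_t(W_t-W_{t-1}).$$
By (A.2), the third term is at most $A\,\mathbb ER_\sigma$. Since $2e_t\le\zeta+e_t^2/\zeta$, the last term is at most
$$(A+B)\zeta+\zeta^{-1}\,\mathbb E\Big[Be_1^2+Ae_T^2+\zeta^{-1}\sum_{t<T}\Delta_te_t^2\Big]\le(A+B)\zeta+(A+1)\zeta.$$
As $\varepsilon\le B\le1$, the additional loss is at most $3(A+1)\zeta\le3\kappa\zeta$. The proof of Lemma A.2, with three coordinates, finishes the argument. □

## B The Lower Bound for Finite Memory

In all lower bounds $C_t=t-1$, and primes denote the characteristics of the competing test. We prove inequalities that are linear in these characteristics, so it suffices to treat a fixed value of the seed.

Put $D_t=1/L_t$. If $D_t\ge d_*>0$ holds $\mathbb P_1$-almost surely for all $t<T$, a change of measure gives
$$\gamma_0'\ge\mathbb E_1\sum_{t<\tau}D_t,\qquad \mathbb P_1(\tau<T,\varphi=1)\le\alpha'/d_*.\tag{B.1}$$

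The next lemma removes the clock. It combines the stabilization of ranks in products of maps with the random choice of scale used by Drucker (2013) and Feige et al. (2017).

Let $\Sigma=\{1,\dots,m,\dagger\}$. A *machine* on $N$ blocks consists of an initial state and maps $f_i^0,f_i^1:\Sigma\to\Sigma$, $i\le N$, that fix $\dagger$. Its *run* on $I\subset\{1,\dots,N\}$ applies $f_i^{\mathbb 1(i\in I)}$ for $i=1,\dots,N$ in order.

**Lemma B.1.** *For finite $m$, $n\ge2$ and $\eta>0$, there are $N$ and random indices $1\le i_1<\dots<i_n\le N$ with the following property. For every machine, the indices can be coupled with a variable $J\in\{0,1,\dots,\infty\}$ such that:*

1. *The law of $J$ is a finite mixture of laws of hitting times of $\dagger$ by homogeneous Markov chains on subsets of $\Sigma$.*
2. *With probability at least $1-\eta$, the following holds for all $0\le k\le n$. The run on $\{i_1,\dots,i_k\}$ ends at $\dagger$ if $J\le k$, and it is not at $\dagger$ after block $i_j$ whenever $j\le k$ and $j<J$.*

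*Proof.* Let $N'=n^{d'}$ and $N=(2N'+1)^d$, with $d'$ and $d$ to be chosen.

*Step 1: an interval on which the maps $f^0$ only relabel states.* Arrange the blocks as the leaves of a $(2N'+1)$-ary tree of intervals of depth $d$. Choose a level uniformly from $0,\dots,d-1$, and a node $u$ uniformly at that level. Call its children $u_1,\dots,u_{2N'+1}$.

For an interval $w$, let $f_w$ be the composition of the $f_i^0$ over $w$, and call $|f_w(\Sigma)|$ its rank. A subinterval has at least the same rank, so the rank increases at most $m$ times along any path from the root. A uniform child of $u$ therefore has larger rank than $u$ with probability at most $m/d$. Except with probability $(2N'+1)m/d$, all children have the same rank as $u$. On the exceptional event set $J=0$.

Otherwise put $O_j=f_{u_j}(\Sigma)$. The interval $u_j\cup u_{j+1}$ also has the rank of $u$, so $f_{u_{j+1}}$ maps $O_j$ bijectively onto $O_{j+1}$. Use these bijections, which fix $\dagger$, to identify every $O_j$ with $O=O_1$.

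The *candidates* are the first blocks of $u_2,u_4,\dots,u_{2N'}$. Only candidates will be selected. For even $j$, passing through $u_j$ and $u_{j+1}$ maps $O_{j-1}$ into $O_{j+1}$. As a map of $O$, this is the identity if the candidate in $u_j$ is not selected. If it is selected, it is some map of $O$ fixing $\dagger$, which we call the candidate's *colour*. There are at most $\chi=(m+1)^{m+1}$ colours. The state at the end of $u_1$ is an element $x_0\in O$ determined by $u$.

*Step 2: nearly i.i.d. colours.* Arrange the $N'$ candidates as the leaves of an $n$-ary tree of depth $d'$. Choose a node $v$ as in Step 1. Select one uniform leaf independently below each of its children $v_1,\dots,v_n$. These leaves are $i_1<\dots<i_n$, and their law does not depend on the machine.

Let $\nu_w$ be the empirical distribution of colours below a node $w$. Along a uniform path from the root, $\nu_w$ is a martingale in the simplex, so its squared Euclidean increments have total expectation at most 1. Hence
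$$\frac1n\sum_{j=1}^n\mathbb E\|\nu_{v_j}-\nu_v\|_2^2\le\frac1{d'},\qquad \sum_{j=1}^n\mathbb E\|\nu_{v_j}-\nu_v\|_1\le n\sqrt{\chi/d'}.$$
Except with probability $n\sqrt{\chi/d'}$, we can thus couple the selected colours to equal the first $n$ terms of a sequence $\phi_1,\phi_2,\dots$ that is i.i.d. with law $\nu_v$ given $(u,v)$.

Let $J$ be the hitting time of $\dagger$ by the chain $x_j=\phi_j(x_{j-1})$. When the coupling succeeds, the run is in state $x_j$ at the end of the child of $u$ that follows the one containing $i_j$. Since $\dagger$ is absorbing, this gives property 2. Finally, choose $d'$ and then $d$ large. □

*Proof of "$\ge$" in (2.4).* Write $V$ for the right side of (2.4). Taking $q=0$ shows $V\le1$.

*Step 1: a least favourable law.* Restricting $s$ to $[0,1/\varepsilon]$ does not change $V$. Indeed, if $1+\mathbb Eq>1/\varepsilon$, the restricted objective already exceeds 1. Otherwise $g_q(s)-Ks\le0\le g_q(0)$ for $s>1/\varepsilon$.

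We use the minimax theorem of Fan (1953): for a real function that is affine in each of two variables and continuous in one that ranges over a compact convex set, the maximum over that variable commutes with the infimum over the other. Each $g_q$ is continuous on $[0,\infty)$. So there is a probability law $\pi$ on $[0,1/\varepsilon]$, with mean $\bar s$, such that
$$\varepsilon(1+\mathbb Eq)+(1-\varepsilon)\int g_q\,d\pi\ \ge\ V+K(1-\varepsilon)\bar s\qquad\text{for all }q\in\mathcal Q_m.\tag{B.2}$$

*Step 2: the series.* Fix $\eta\in(0,1)$. Independently of $Y$, a subject is *long* with probability $\varepsilon$ and *short* otherwise. Draw $s$ from $\pi$ for a short subject, and from the exponential law of rate $\eta$ for a long one. Let $k$ be the number of arrivals in $[0,s]$ of a Poisson process of rate $1/\eta$. Choose $n\ge2$ with $\mathbb E(k-n)^+\le\eta$.

For finite $m$, take indices from Lemma B.1 with failure probability $\eta/n$, independently of all the above. For $m=\infty$, take $N=n$ and $i_j=j$. Put $I=\{i_1,\dots,i_{k\wedge n}\}$. The baseline covariate $Z$ records $I$ and whether the subject is long.

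For a large integer $b$, let $T=b^N$, and let block $i$ be $\{b^{i-1},\dots,b^i-1\}$. Start from the convex function $(1/t-1/T)/2$ on $[1,T]$. For each $i\in I$, replace its arc over $[b^{i-1},b^i]$ by the chord. Call the result $d_I$, and set $d_I(0)=1$ and $d_I(T+1)=0$. This sequence is convex and nonincreasing, so
$$d_I(t)=\sum_{\ell=1}^Tw_\ell(1-t/\ell)^+,\qquad w_\ell=\ell\big(d_I(\ell-1)-2d_I(\ell)+d_I(\ell+1)\big)\ge0,\qquad\sum_\ell w_\ell=1.$$

Let $X_t=(Z,\xi_t)$, where $\xi_t\in\{0,1\}$ is a *mark*. If $Y=1$ there are no marks. If $Y=0$, draw $\ell$ with probability $w_\ell$ and mark a uniformly chosen residue class modulo $\ell$. The series is stationary given $Y$. Until the first mark, $D_t=d_I(t)$, which is positive for $t<T$ and zero at $T$.

The sum of $d_I$ over block $i$ is $b/4+O(1)$ if $i\in I$, and $O(\log b)$ otherwise. Put $a=4\eta/b$. After multiplication by $a$, each block in $I$ contributes $\eta+o(1)$, and all other blocks together contribute $o(1)$. Here $o(1)$ refers to $b\to\infty$ with everything else fixed.

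The reference test labels long subjects 0 at once. It follows a short subject until the first mark (label 0), and gives label 1 if no mark has appeared by $T$. Thus
$$\alpha=0,\qquad\delta=\varepsilon,\qquad a\gamma_0\le(1-\varepsilon)\bar s+o(1).\tag{B.3}$$

*Step 3: reduction to a phase-type law.* Under $\mathbb P_1$, the likelihood ratios in block $i$ form one of two fixed sequences, according to whether $i\in I$. For finite $m$, a deterministic test in $\mathcal M_m$ is therefore a machine, with $\dagger$ meaning that it has stopped. Take $J$ from Lemma B.1, independently of the subject's type, of $s$ and of the Poisson process. For $m=\infty$, let $J$ be the block in which the test stops when $I=\{1,\dots,n\}$, or $\infty$ if there is none. Property 2 then holds surely.

Let $q$ be the $J$-th arrival time of the Poisson process. Then $\{J\le k\}=\{q\le s\}$, and optional stopping gives $\eta\,\mathbb E\min(k,J)=\mathbb E\min(s,q)$. When property 2 holds, the test completes at least $\min(k,n,J)-1$ blocks of $I$. So (B.1) gives, uniformly over tests,
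$$\delta'+\alpha'/d_*\ge\mathbb P(q\le s)-2\eta,\qquad a\gamma_0'\ge\mathbb E\min(s,q)-3\eta-o(1).\tag{B.4}$$

Let $\tilde q$ be the minimum of $q$ and an independent exponential variable of rate $\eta$. This adds absorption at rate $\eta$ to each state, so $\tilde q\in\mathcal Q_m$. For a long subject, the mean of $g_q(s)$ is $1+(1-\eta)\mathbb E\tilde q$. For $s\le1/\varepsilon$ we have $g_q(s)\ge g_{\tilde q}(s)-\eta/\varepsilon$. Hence (B.2), applied to $\tilde q$, yields
$$\mathbb E\,g_q(s)\ge(1-\eta)\big(V+K(1-\varepsilon)\bar s\big)-\eta/\varepsilon.$$
Combining this with (B.3) and (B.4), and taking $b$ large, we obtain
$$\delta'+\alpha'/d_*+a(\gamma_0'-K\gamma_0)\ge V-O(\eta),$$
where the constant depends only on $\varepsilon$ and $K$. If $\mathcal M_m$ reaches $(0,x,K\gamma_0,K\gamma_1)$, it follows that $x\ge V-O(\eta)$. Let $\eta\to0$. □

*Proof of Theorem 2.1(ii).* The upper bounds follow from Proposition 2.1 and $\mathcal M_m\subset\mathcal M_\infty$. The lower bound for $m=\infty$ follows from the bound on $H_{\mathcal M_\infty}$ in Appendix D. For finite $m$ we use
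$$\mathbb Ee^{-2q}\ge(1+2\,\mathbb Eq/m)^{-m},\qquad q\in\mathcal Q_m.\tag{B.5}$$
This is a case of the extremal property of the Erlang law (Aldous and Shepp, 1987; O'Cinneide, 1991). We include a direct proof.

For a chain with generator $\mathcal A$, the function $u(x)=\mathbb E_xe^{-2q}$ satisfies $\mathcal Au=2u$ on the transient states. List its values as $1=u_0>u_1>\dots>u_r>0$, where $r\le m$. Let $\psi$ be the convex piecewise linear function with $\psi(1)=0$ and slope $-1/u_j$ on $[u_j,u_{j-1}]$. Convexity gives $\mathcal A(\psi\circ u)\ge-\mathcal Au/u=-2$ on the transient states. If $u(x)=u_j$, Dynkin's formula and the AM–GM inequality give
$$2\,\mathbb E_xq\ge\psi(u_j)=\sum_{i\le j}\Big(\frac{u_{i-1}}{u_i}-1\Big)\ge m\big(u(x)^{-1/m}-1\big).$$
Jensen's inequality extends this to mixtures and proves (B.5).

Averaging $g_q(s)-s$ over an exponential $s$ of rate 2 gives $\frac12\mathbb Ee^{-2q}$. With $y=2\,\mathbb Eq$, the objective in (2.4) is therefore at least
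$$\varepsilon+\tfrac12\varepsilon y+\tfrac12(1-\varepsilon)(1+y/m)^{-m}\ge\tfrac12\big(\varepsilon y+(1+y/m)^{-m}\big)\ge\tfrac12\Psi_m(\varepsilon).$$
The last step minimizes over $y$, at $1+y/m=\varepsilon^{-1/(m+1)}$. □

## C Wald's Test and Closing Boundaries

*Proof of Theorem 2.1(iii).* Since $\mathcal W\subset\mathcal C$, it suffices to bound $G_{\mathcal C}$ from below. For a large integer $r$, set
$$M=2^r,\quad k=r+4M^2,\quad N=2^{4M^2},\quad \ell_i=2^ik\ \ (1\le i\le N),\quad T=4N\ell_N.$$

*The series.* Independently of $Y$, a subject is long with probability $\varepsilon$. A long subject also has a level $j$, uniform on $\{r+1,\dots,k\}$, and a window $I$, uniform among the $2^j/M$ equal consecutive parts of $\{1,\dots,N\}$. The observation $X_t$ shows these covariates, a mark $\xi_t$, and $N$ auxiliary streams.

If $Y=1$, there are no marks and the streams are independent. Stream $i$ is blank except on $k$ consecutive slots in each period of length $2\ell_i$, with uniform phase. On these slots it shows independent fair coins.

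If $Y=0$, the law given the covariates is a mixture. A component $(w,\ell)$ has weight $w$ and marks a uniform residue class modulo $\ell$. Its streams are as under $Y=1$ unless stated otherwise.

- Every subject has the component $(1/T,\,T)$.
- A short subject has, for each $i$, a component $(1/(N\ell_i),\,4\ell_i)$ in which all coins of stream $i$ are heads.
- A long subject has the components $(2^j/(6N\ell_i),\,\ell_i)$ for $i\in I$.

These weights sum to less than 1, and the remainder has period 1. The series is stationary given $Y$. Under $\mathbb P_1$,
$$D_t=\frac{1-t/T}{T}+\begin{cases}\displaystyle\sum_{i=1}^N\frac{(1-t/(4\ell_i))^+}{N\ell_i}\,\Xi_{i,t}&\text{(short)},\\[2ex]\displaystyle\frac{2^j}{6N}\sum_{i\in I}\frac{(1-t/\ell_i)^+}{\ell_i}&\text{(long)}.\end{cases}$$
Here $\Xi_{i,t}=2^n$ if stream $i$ has shown $n$ coins, all heads, and $\Xi_{i,t}=0$ if it has shown a tail. Since $\mathbb E_1\Xi_{i,t}=1$, the reference test of Appendix B has $\alpha=0$, $\delta=\varepsilon$ and $\gamma_0\le3$.

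*Short subjects.* Fix a deterministic test in $\mathcal C$. Let $\tau^-$ be the first $t<T$ at which $L_t$ lies in its negative segment, or $T$ if there is none. Let $j_i$ be the least $j\in\{1,\dots,k\}$ for which the value $D=2^{j-1}/(N\ell_i)$ triggers a negative decision at time $\ell_i$, with $j_i=\infty$ if there is none. Put $S=\sum_i2^{-j_i}$.

Suppose $j_i<\infty$. With probability at least $2^{-j_i}/4$, the first $k$ coins of stream $i$ fall in $(\ell_i,2\ell_i]$ and the first $j_i$ are heads. For a short subject, $D_t\ge2^{j_i-1}/(N\ell_i)$ at the last of these heads. Because the boundaries close, $\tau^-<T$. By independence,
$$\mathbb P_1(\tau^-=T\mid\text{short})\le e^{-S/4}.$$

*Long subjects.* Call a long subject *missed* if $j_i>j$ for all $i\in I$. Given that a subject is long, it fails to be missed with probability at most
$$\frac1{4M^2}\sum_jM2^{-j}\,\#\{i:j_i\le j\}\le\frac S{2M}.$$
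For $t\le\ell_{\max I}$, let $i$ be the first index in $I$ with $\ell_i\ge t$. Then
$$D_t\le\frac1T+\frac{2^j}{3N\ell_i}\le\frac{2^{j-1}}{N\ell_i}.$$
For a missed subject this value does not trigger a negative decision at time $\ell_i$, and so it does not at time $t$. Thus $\tau^->\ell_{\max I}$. Every long subject with $\tau^->\ell_{\max I}$ has
$$\sum_{t<\tau^-}D_t\ge\frac{|I|\,2^j}{24N}=\frac M{24}.$$

*Conclusion.* Put $\Theta=\mathbb E_1\sum_{t<\tau^-}D_t$. If $S\le M$, then $\Theta\ge\varepsilon M/48$. If $S>M$, then $\mathbb P_1(\tau^-=T)\le e^{-M/4}+24\Theta/M$. In both cases
$$\mathbb P_1(\tau^-=T)\le e^{-M/4}+48\Theta/(\varepsilon M).$$
The times $\tau$ and $\tau^-$ differ only after an early positive decision, and $D$ is bounded under $\mathbb P_1$. By (B.1), there is a constant $c$, depending only on the instance, such that
$$1-\delta'\le e^{-M/4}+48\gamma_0'/(\varepsilon M)+c\,\alpha'.$$
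Hence $G_{\mathcal C}(\varepsilon,K)\ge1-e^{-M/4}-144K/(\varepsilon M)$. Let $M\to\infty$. □

## D The Pooled Error

*Proof of the upper bounds in Theorem 2.2.* Only $\mathcal C$ and $\mathcal M_1$ need proof. Both classes are closed under mixing. By the separating hyperplane theorem, it suffices to find, for all $a_0,a_1>0$, a test with
$$\alpha'+\delta'+a_0\gamma_0'+a_1\gamma_1'\le x+a_0\gamma_0+a_1\gamma_1,$$
where $x$ is the claimed bound.

The characteristics do not depend on the prevalence, so we may take $p_y=a_y/a$ with $a=a_0+a_1$. Use the notation of Appendix A with $\lambda_0=\lambda_1=1$. Then $c_t=a\Delta_t$, $R_t\le1$ and $\mathbb ER_\sigma\le\varepsilon$. As a function of $L_t$, the risk $R_t$ increases up to $L_t=1$ and then decreases.

For $w\in(0,1)$, put $F_t=\min(1,we^{aC_{t+1}/2})$ for $0\le t<T$. Draw an independent deadline that is at most $t$ with probability $F_t$, for $1\le t<T$. Stop at the deadline, and also stop at each $t<T$ with probability $\omega_t$, chosen as follows:

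- for $\mathcal C$, take $w=\varepsilon^{1/2}$, $h=1$ and $\omega_t=\mathbb 1(R_t\le F_t)$;
- for $\mathcal M_1$, take $w=\varepsilon^{2/3}$, $h=\varepsilon^{1/3}$ and $\omega_t=\mathbb 1(hR_t\le F_t)\min\{1,hc_t/(2R_t)\}$.

Label 1 if and only if $L_\tau>1$. Given the seed, both tests have two boundaries, and those of the first are closing.

*Before $\sigma$.* Put $S_t=\prod_{u\le t}(1-\omega_u)$ and $f_t=F_t-F_{t-1}$, so that $f_t\le F_tc_t/2$. Given the data, the expected loss incurred at step $t<T$ is at most
$$w\mathbb 1(t=1)+(S_{t-1}-S_t)R_t+S_t\big(f_t+(1-F_t)c_t\big).$$
Since $f_t+(1-F_t)c_t\le c_t-f_t$ and $c_t-f_t\ge c_t/2$, this is at most
$$w\mathbb 1(t=1)+c_t-f_t+\big[(S_{t-1}-S_t)R_t-(1-S_t)c_t/2\big].$$
The brackets for $t<\sigma$ sum to at most $F_{\sigma-1}$. For the first test this is immediate. For the second, a bracket is nonpositive once $1-S_t\ge h$. Over the earlier steps $S$ falls by less than $h$, and it falls only when $R_t\le F_t/h$. As $\sum_{t<\sigma}f_t=F_{\sigma-1}-w$, the loss before $\sigma$ is at most $2w+\sum_{t<\sigma}c_t$.

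*From $\sigma$ on.* The terminal risk is $\mathbb E[R_\tau\mathbb 1(\tau\ge\sigma)]\le\varepsilon$. By Markov's inequality, $\mathbb P(\sigma\le t,\ hR_t>F_t)\le h\varepsilon/F_t$. Steps with $hR_t>F_t$ therefore cost at most
$$h\varepsilon\sum_{t:F_t<1}c_t/F_t\le2h\varepsilon/w.$$
At the remaining steps the first test stops. The second satisfies $\mathbb P(\tau>t\mid X)\,c_t\le(2/h)\,\mathbb P(\tau=t\mid X)\,R_t$ there, so these steps cost at most $2\varepsilon/h$.

The total excess over $a_0\gamma_0+a_1\gamma_1$ is thus at most $4\varepsilon^{1/2}+\varepsilon$ for the first test and $6\varepsilon^{2/3}+\varepsilon$ for the second. □

*Proof of the lower bounds in Theorem 2.2.*

*The class $\mathcal M_\infty$.* Visits occur independently at each time with probability $p$, where $(1-p)^T=\varepsilon$. The observation shows the waiting time to the next visit, and at a visit it shows $Y$. The reference test guesses at once if the first visit is after $T$, and otherwise waits for it. Its errors sum to $\varepsilon$, and as $T\to\infty$,
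$$p\gamma_0\to\int_0^{\log(1/\varepsilon)}se^{-s}\,ds=1-\varepsilon\log(e/\varepsilon).$$
Before the first visit $L_t=1$. A deterministic test in $\mathcal M_\infty$ therefore stops at some fixed time $n$ if no visit has occurred. It has $\alpha'+\delta'\ge(1-p)^n$ and $\gamma_0'\ge\sum_{t=1}^{n-1}(1-p)^t$. Hence $\alpha'+\delta'+p\gamma_0'\ge1-p$, and letting $T\to\infty$ proves the bound. In particular, all four values of $H$ are at least $\varepsilon$.

*The class $\mathcal W$.* An observed group, independent of $Y$ and of probability $\varepsilon$, has no visits. Everyone else has a visit every $n$ steps, with uniform phase. For $T\ge n$, the analogous reference test has $\gamma_0\le n$. If Wald's test stops at $L=1$, then $\alpha'+\delta'\ge1-1/n$. Otherwise $\gamma_0'\ge\varepsilon(T-1)$. So
$$\alpha'+\delta'+\frac{\gamma_0'}{\varepsilon(T-1)}\ge1-\frac1n.$$
Let $T\to\infty$ and then $n\to\infty$.

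*The classes $\mathcal M_1$ and $\mathcal C$.* Take $T\ge2$ with $w:=1-\varepsilon T\ge1/2$. An observed long group has probability $\varepsilon$ under $\mathbb P_1$ and $\varepsilon T$ under $\mathbb P_0$. It yields no further information, so its likelihood ratio is $1/T$.

A short subject has a uniform phase $j\in\{0,\dots,T-1\}$. A preliminary reading is displayed at times congruent to $j$ modulo $T$, and $Y$ at times congruent to $j+1$. The reading is always negative if $Y=0$, and is negative with probability $w/(T(1-\varepsilon))$ if $Y=1$. A negative reading thus also gives the likelihood ratio $1/T$.

The reference test labels the long group 0 at once, and otherwise waits for $Y$. Put $a=1/(2T)$. Phase $j$ contributes $ajw/T$ to $a\gamma_0$.

For a deterministic test in $\mathcal M_1$, let $S$ be the set of times $t<T$ at which it stops on the value $1/T$, and let $s=\min(S\cup\{T\})$. The contribution of phase $j$ to $\alpha'+\delta'+a\gamma_0'$ is at least

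- $w/T$, if the test stops before time $j$;
- $w/T^2+a(j-1)w/T$, if it does not and $j\in S$;
- $ajw/T$, otherwise.

The long group contributes at least $a\varepsilon T(s-1)$. Therefore
$$\alpha'+\delta'+a(\gamma_0'-\gamma_0)\ge\frac{|S|}{4T^2}+\frac{\varepsilon(s-1)}2.\tag{D.1}$$

The right side is at least $\min\{1/(4T^2),\ \varepsilon(T-1)/2\}$. For $\varepsilon\le1/64$ and $T=\lfloor\varepsilon^{-1/3}\rfloor$, this is at least $\varepsilon^{2/3}/4$.

For closing boundaries $|S|=T-s$, so the right side of (D.1) is at least $(T-1)\min\{1/(4T^2),\ \varepsilon/2\}$. For $\varepsilon\le1/16$ and $T=\lfloor\varepsilon^{-1/2}\rfloor$, this is at least $\varepsilon^{1/2}/8$.

For larger $\varepsilon$, both bounds follow from $H\ge\varepsilon$. □
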